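\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cav}{cav}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}

\title{Adaptive robust risk-sensitive control of uniformly mixing systems:\\ long and infinite time horizon case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textsc{Abstract:} We study the risk-sensitive adaptive robust control problem of Bielecki, Chen and Cialenco, with finitely many actions, bounded rewards and uniformly mixing dynamics. Suppose that the noise belongs to an exponential family with a compact convex parameter set, and that the confidence regions lie close to the maximum likelihood estimator. We express the solution of the adaptive robust Bellman equations, and a nearly optimal policy, through the problems with known parameter. The error is at most a constant times the square root of the effective horizon plus the summed radii of the regions. This holds for both signs of the risk factor, uniformly in the data, the discount factor and the horizon. We also solve the long-run average problem, for families with Lipschitz log-likelihood and regions that shrink to a slowly varying estimator of sublinear regret. Its value is the best of the known-parameter values for a risk-seeking controller, and the worst of them for a risk-averse one.

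\medskip
\noindent\textsc{Keywords:} adaptive robust control, risk-sensitive control, recursive confidence regions, infinite horizon, certainty equivalence, Hopf formula.

\medskip
\noindent\textsc{MSC2020:} 93E20, 93E35, 90C40, 49L20, 62F25.
}

\section{Introduction}

The aim of this paper is to solve the \emph{adaptive robust Bellman equations} of risk-sensitive control when the time horizon is long or infinite. In the adaptive robust approach of \cite{BCCCJ} the controller updates a statistic $C_t$ of the observed noise. At each step an adversary chooses the unknown parameter from a confidence region determined by $C_t$. Bielecki, Chen and Cialenco \cite[Theorem~3.5]{BCC21} treated the risk-sensitive criterion with a finite horizon and a risk factor $\gamma>0$. They proved that the value satisfies a backward recursion in the augmented state $(X_t,C_t)$, and that the maximizers in this recursion form an optimal policy. Their theorem does not describe the solution of the recursion, and they left the infinite horizon to later work.

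Dynamic programming principles of this kind are known in considerable generality. See \cite{BG22} for robust problems on Borel spaces, \cite{BR17} for risk-sensitive games, and \cite{BC22} for nonparametric adaptive robust control. Less is known about the effect of learning over a long horizon. The closest result we know is due to B\"auerle and Grether \cite{BG17}. Using the explicit solution of the Bayesian Merton problem, they showed that a long-term power utility investor acts as if the drift had its best or its worst possible value. For risk-neutral finite models and an adversary committed to one transition kernel, Wang and Si \cite{WS26} identified the robust average reward with the least of the optimal gains. Neither work covers recursive confidence regions.

Our main result, Theorem~\ref{th:main}, assumes uniformly mixing dynamics, an exponential family with a compact convex parameter set $\Theta$, and confidence regions close to the maximum likelihood estimator. Let $w_t(x,c)$ be the logarithm of the adaptive robust Bellman function, and let $v_t^\theta(x)$ be its counterpart for a known parameter $\theta$. Let $n_tD(c,\theta)$ be the log-likelihood ratio statistic of the $n_t$ observations available at time $t$. For regions of the usual radius $O(n_t^{-1/2})$ and an effective horizon $N$, we prove that
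\begin{equation}\label{eq:intro}
w_t(x,c)=\max_{\theta\in\Theta}\big\{v_t^\theta(x)-n_tD(c,\theta)\big\}+O(\sqrt N).
\end{equation}
This holds for $\gamma>0$, and for $\gamma<0$ if the rewards are undiscounted and do not depend on time. In the remaining risk-averse cases \eqref{eq:intro} can be wrong by an amount of order $N$. We show that it becomes correct once $v_t^\theta$ is replaced by an iterated concave envelope. In every case we give a policy that is optimal up to the same error.

Theorem~\ref{th:erg} solves the long-run average problem for uniformly mixing dynamics. It does not need an exponential family. It assumes a Lipschitz log-likelihood and regions that shrink to a slowly varying estimator with sublinear regret. The long-run value turns out to depend neither on the initial data nor on the confidence level.

Several ideas come from earlier work. A maximum of a future value minus a misfit to the past is the form of Whittle's risk-sensitive certainty equivalence principle \cite{W81}; see \cite{JBE94} for nonlinear systems and \cite{KB82} for reward-biased estimation. Unlike the usual nonlinear versions of that principle, our result does not require a unique maximizer. Span contraction for the known-parameter problem is due to Di Masi and Stettner \cite{DS99}. The likelihood estimates and the quadratic regularization are standard in sequential prediction \cite{AW01,CL06,Z03}. Formula \eqref{eq:intro} is an analogue of Hopf's formula \cite{BE84,LR86}, and backward recursions of concave envelopes are used for linear differential games in \cite{KK95}.

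Section~\ref{sec:model} describes the controlled system. In Section~\ref{sec:ar} we formulate the adaptive robust problem, extend \cite[Theorem~3.5]{BCC21} by a standard argument to the horizons we need, and prove the main theorem. Section~\ref{sec:erg} treats the long-run average criterion. Section~\ref{sec:ex} contains examples. They show that the order $\sqrt N$ is sharp for $\gamma>0$, that the envelopes are needed for $\gamma<0$, and that the optimal policy can act against the data during a fixed fraction of the horizon.

\section{The risk-sensitive control problem with an unknown parameter}\label{sec:model}

Let $E_X$ and $E_Z$ be Borel spaces, $A$ a finite set of actions, and $\Theta\subset\bR^d$ a non-empty compact set. The state evolves by
\[
X_{t+1}=S(X_t,\varphi_t,Z_{t+1}),
\]
where $S:E_X\times A\times E_Z\to E_X$ is Borel, $\varphi_t$ is the action, and the noise $Z$ is observed. Under $\bP_\theta$ the variables $Z_t$ are independent, with density $f_\theta$ with respect to a $\sigma$-finite measure $\nu$. The function $f_\theta(z)$ is Borel in $z$ and continuous in $\theta$.

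Fix a risk factor $\gamma\neq0$, a discount factor $\beta\in(0,1]$ and a horizon $T\le\infty$, with $\beta<1$ if $T=\infty$. The running rewards $r_t(x,a)$ and the terminal reward $r_T(x)$ are Borel and bounded in absolute value by $\bar r$. There is no terminal reward if $T=\infty$. We put $g_t=\gamma\beta^tr_t$. A controller who knew the true parameter $\theta^*$ would maximize $\gamma^{-1}\log\bE_{\theta^*}\exp\sum_{t=0}^Tg_t(X_t,\varphi_t)$.

The following two assumptions are imposed only where stated.
\begin{itemize}
\item[(M)] There is $\delta\in(0,1)$ such that $\bP_\theta(S(x,a,Z_1)\in\cdot\,)\ge\delta\,\bP_\theta(S(\tilde x,\tilde a,Z_1)\in\cdot\,)$ for all $\theta,x,a,\tilde x,\tilde a$.
\item[(L)] The densities are positive, and there is a Borel function $\zeta\ge1$ on $E_Z$ such that
\[
|\log f_\theta-\log f_\vartheta|\le\zeta\,|\theta-\vartheta|\quad(\theta,\vartheta\in\Theta),\qquad \int\zeta^2\bar f\,d\nu<\infty,\quad\text{where }\bar f=\max_{\theta\in\Theta}f_\theta .
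\]
\end{itemize}
We write $\|u\|=\sup|u|$ and $\osc u=\sup u-\inf u$.

\section{The adaptive robust problem on finite and infinite horizons}\label{sec:ar}

As in \cite{BCCCJ,BCC21}, learning is described by a statistic $C_{t+1}=R(t,C_t,Z_{t+1})$ and by confidence regions $\tau(t,C_t)\subset\Theta$. The statistic takes values in a Borel space $E_C$, and $R$ is Borel. The sets $\tau(t,c)$ are non-empty and compact. They are measurable in $c$, meaning that $\{c:\tau(t,c)\cap F\ne\emptyset\}$ is Borel for every closed $F$. The augmented state is $Y_t=(X_t,C_t)$.

Given $Y_t=y=(x,c)$, a policy $\varphi$ and a strategy $\psi$ of the adversary consist of Borel functions $\varphi_k\in A$ and $\psi_k\in\tau(k,C_k)$ of $(Z_{t+1},\dots,Z_k)$, for $t\le k<T$. Under $\bE^{\varphi,\psi}_{t,y}$ the conditional density of $Z_{k+1}$ given the past is $f_{\psi_k}$. The adaptive robust problem is
\[
J_t^*(y)=\sup_\varphi J_t(\varphi,y),\qquad
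J_t(\varphi,y)=\inf_\psi\frac1\gamma\log\bE^{\varphi,\psi}_{t,y}\exp\sum_{k=t}^Tg_k(X_k,\varphi_k).
\]

\subsection{The Bellman equations}

When the time $t$, the state $(x,c)$ and the action $a$ are clear, we write $x'=S(x,a,z)$ and $c'=R(t,c,z)$. For a Borel function $u$ that is bounded above, let
\[
Q_t[u](y,a,\psi)=g_t(x,a)+\log\int e^{u(x',c')}f_\psi(z)\,\nu(dz),\qquad\psi\in\Theta.
\]
For bounded $u$ put
\[
B_tu(y)=\begin{cases}
\max_{a\in A}\min_{\psi\in\tau(t,c)}Q_t[u](y,a,\psi),&\gamma>0,\\
\min_{a\in A}\max_{\psi\in\tau(t,c)}Q_t[u](y,a,\psi),&\gamma<0.
\end{cases}
\]
In logarithmic form the adaptive robust Bellman equations are
\begin{equation}\label{eq:bellman}
w_t=B_tw_{t+1}\quad(t<T),\qquad w_T=g_T\ \text{ if }T<\infty,\qquad \|w_t\|\to0\ \text{ if }T=\infty.
\end{equation}

\begin{proposition}\label{pr:dpp}
The system \eqref{eq:bellman} has a unique solution in bounded Borel functions, and $J^*_t=w_t/\gamma$. The outer optimum in $B_tw_{t+1}$ has a Borel selector $\varphi^*_t$, and the Markov policy $\varphi^*$ is optimal.
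\end{proposition}

\begin{proof}
For bounded Borel $u$, the function $Q_t[u]$ is Borel in $(y,a)$, and it is continuous in $\psi$ by Scheff\'e's lemma. The measurable maximum theorem \cite[Theorem~18.19]{AB06} states that the optimum of such a function over a measurable correspondence with non-empty compact values is measurable and has a measurable selector. Since $A$ is finite, $B_tu$ is Borel and both optima have Borel selectors.

The operator $B_t$ is monotone and commutes with adding constants, so it does not expand uniform distances. Also $\|B_tu\|\le\|u\|+|\gamma|\bar r\beta^t$. If $T=\infty$, it follows that $B_t\cdots B_{s-1}0$ converges uniformly as $s\to\infty$ to a solution of \eqref{eq:bellman}. Two solutions satisfy $\|w_t-\tilde w_t\|\le\|w_s-\tilde w_s\|\to0$. For $T<\infty$ existence and uniqueness are immediate.

Let $\psi_k^*(y,a)$ be the inner selector. The bounded process $\gamma\exp\{\sum_{j=t}^{k-1}g_j+w_k(Y_k)\}$ is a submartingale under $\varphi^*$ and any $\psi$. It is a supermartingale under any $\varphi$ and $\psi_k=\psi^*_k(Y_k,\varphi_k)$. Taking $k=T$, or letting $k\to\infty$, gives $J_t(\varphi^*,y)\ge w_t(y)/\gamma\ge J_t(\varphi,y)$.
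\end{proof}

\begin{remark}\label{rem:comp}
(i) The response to a Markov policy used in the proof is Markov. Hence Proposition~\ref{pr:dpp} contains \cite[Theorem~3.5]{BCC21}, with $W_t=e^{w_t}$. It needs no continuity of $S$, $R$, $r_t$ or $\tau$.

(ii) Suppose that $Q_k[u_{k+1}](y,a,\psi)\le u_k(y)+\alpha_k$ for constants $\alpha_k$, all $y$, all $\psi\in\tau(k,c)$, and the actions used by $\varphi$. Successive conditioning gives, for every strategy of the adversary,
\[
\log\bE_{t,y}^{\varphi,\psi}\exp\Big\{\sum_{k=t}^{s-1}g_k+u_s(Y_s)\Big\}\le u_t(y)+\sum_{k=t}^{s-1}\alpha_k.
\]
The same holds with both inequalities reversed.
\end{remark}

\subsection{Solution of the Bellman equations}

Taking $\tau\equiv\{\theta\}$ gives the problem with known parameter $\theta$. Its operators $B_t^\theta$ act on functions of $x$ alone. Denote its Bellman functions by $v_t^\theta(x)$, and let $a_t^\theta(x)$ be the first optimal action in a fixed ordering of $A$. Fix $x^\circ\in E_X$ and put
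\[
h_t^\theta=v_t^\theta-v_t^\theta(x^\circ),\qquad
\Lambda_t(\theta)=v_t^\theta(x^\circ)-v_{t+1}^\theta(x^\circ),\qquad
\Lambda_{i,j}=\sum_{k=i}^{j-1}\Lambda_k .
\]
Thus $\Lambda_t(\theta)+h_t^\theta=B_t^\theta h^\theta_{t+1}$.

The letter $K$ denotes constants that may change from line to line. In this section they depend only on $\gamma$, $\bar r$, $\delta$, the parametric family (including $\Theta$ and $\zeta$), and the number $\bar\rho$ introduced below. They do not depend on $\beta$, $T$, the time, the state or the sample size.

We shall often use the following inequality. For Borel functions $u,\eta$ on $E_Z$, with $u$ bounded,
\begin{equation}\label{eq:pert}
-e^{\osc u}\!\int\eta^-f_\theta\,d\nu\ \le\ \log\frac{\int e^{u+\eta}f_\theta\,d\nu}{\int e^uf_\theta\,d\nu}\ \le\ e^{\osc u}\!\int\eta^+e^\eta f_\theta\,d\nu .
\end{equation}
Indeed, the probability measure proportional to $e^uf_\theta\,d\nu$ has density at most $e^{\osc u}f_\theta$. The left inequality is then Jensen's. The right one follows from $\log s\le s-1$ and $e^\eta-1\le\eta^+e^\eta$.

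We start with the known-parameter problem, following the method of \cite{DS99}.

\begin{lemma}\label{le:known}
Assume {\rm(M)} and {\rm(L)}. Then
\begin{equation}\label{eq:known}
\|h_t^\theta\|+|\Lambda_t(\theta)|\le K\beta^t,\qquad
\|h_t^\theta-h_t^\vartheta\|+|\Lambda_t(\theta)-\Lambda_t(\vartheta)|\le K|\theta-\vartheta|.
\end{equation}
Suppose also that $\beta=1$ and $r_t=r$ for $t<T$, so that $B_t^\theta=B^\theta$. Then there is a unique pair $(\Lambda(\theta),h^\theta)$, with $h^\theta$ bounded Borel and $h^\theta(x^\circ)=0$, such that
\begin{equation}\label{eq:poisson}
\Lambda(\theta)+h^\theta=B^\theta h^\theta .
\end{equation}
This pair satisfies \eqref{eq:known}, and $\sum_{t<T}\|\Lambda_t-\Lambda\|\le K$. In particular, $\|v_t^\theta-(T-t)\Lambda(\theta)\|\le K$.
\end{lemma}

\begin{proof}
Put $q=1-\delta^2$, and let $u,\tilde u$ be bounded Borel functions on $E_X$. Let $P$ and $\tilde P$ be the laws of the next state under $\theta$ for two state-action pairs. For $s\in[0,1]$, let $P^s$ and $\tilde P^s$ be their normalized tilts by $\exp\{\tilde u+s(u-\tilde u)\}$. By (M) we have $P^s\ge\delta^2\tilde P^s$. Therefore
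\[
\log\frac{Pe^u}{Pe^{\tilde u}}-\log\frac{\tilde Pe^u}{\tilde Pe^{\tilde u}}=\int_0^1(P^s-\tilde P^s)(u-\tilde u)\,ds\le q\osc(u-\tilde u).
\]
At each $x$, the difference $B_t^\theta u-B_t^\theta\tilde u$ lies between the smallest and the largest value of $\log(Pe^u/Pe^{\tilde u})$ over $a\in A$. Hence
\begin{equation}\label{eq:span}
\osc(B_t^\theta u-B_t^\theta\tilde u)\le q\osc(u-\tilde u).
\end{equation}
With $\tilde u=0$ we get $\osc h_t^\theta\le2|\gamma|\bar r\beta^t+q\osc h_{t+1}^\theta$, so $\|h_t^\theta\|\le K\beta^t$.

By \eqref{eq:pert} and (L), $\|B_t^\theta h^\vartheta_{t+1}-B_t^\vartheta h^\vartheta_{t+1}\|\le K|\theta-\vartheta|$. Thus
\[
\osc(h_t^\theta-h_t^\vartheta)\le K|\theta-\vartheta|+q\osc(h_{t+1}^\theta-h_{t+1}^\vartheta).
\]
The difference vanishes at time $T$, or tends to zero if $T=\infty$. This gives the Lipschitz bound for $h_t$. Both bounds for $\Lambda_t$ follow from $\Lambda_t(\theta)=B_t^\theta h_{t+1}^\theta(x^\circ)$.

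In the stationary case, \eqref{eq:span} makes $u\mapsto B^\theta u-B^\theta u(x^\circ)$ a contraction in the norm $\osc$ on the bounded Borel functions vanishing at $x^\circ$. Its fixed point is $h^\theta$, and the same two recursive inequalities give \eqref{eq:known} for it. Finally, $|\Lambda_t(\theta)-\Lambda(\theta)|\le\|h^\theta_{t+1}-h^\theta\|\le Kq^{T-t-1}$.
\end{proof}

Next we specify the statistical model.
\begin{itemize}
\item[(E1)] The set $\Theta$ is convex and $f_\theta(z)=\exp\{\theta\cdot\xi(z)-\kappa(\theta)\}$, where $\kappa(\theta)=\log\int e^{\theta\cdot\xi}d\nu$. The statistic $\xi$ is not $\nu$-a.e.\ confined to an affine hyperplane. For some $\bar\rho\ge0$, the closed $\bar\rho$-neighborhood of $\Theta$ lies in the interior of $\{\kappa<\infty\}$.
\end{itemize}
Then $\nabla^2\kappa\ge mI$ on $\Theta$ for some $m>0$. For $c\in\bR^d$ put
\[
L(c)=\max_{\theta\in\Theta}\{\theta\cdot c-\kappa(\theta)\},\qquad D(c,\theta)=L(c)-\theta\cdot c+\kappa(\theta).
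\]
The unique maximizer $\hat\theta(c)$ is the maximum likelihood estimator for a sample in which $\xi$ has mean $c$. We have $D(c,\hat\theta(c))=0$ and $D(c,\theta)\ge\frac m2|\theta-\hat\theta(c)|^2$.
\begin{itemize}
\item[(E2)] We have $E_C=\bR^d$ and $R(t,c,z)=(n_tc+\xi(z))/n_{t+1}$, where $n_t=n_0+t$ and $n_0\ge1$. There are numbers $\rho_t\le\bar\rho$ such that $|\psi-\hat\theta(c)|\le\rho_t$ for all $c$ and all $\psi\in\tau(t,c)$.
\end{itemize}
We refer to (E1) and (E2) together as (E). If $\kappa$ is finite everywhere, any $\bar\rho$ is allowed.

Put $\zeta=1+|\xi|+\max_\Theta|\nabla\kappa|$. For some $\rho>\bar\rho$, the $\rho$-neighborhood of $\Theta$ lies in the convex hull of finitely many points $\theta_i$ with $\kappa(\theta_i)<\infty$. Hence $e^{\rho|\xi|}\bar f\le K\sum_ie^{\theta_i\cdot\xi}$, and so
\begin{equation}\label{eq:moment}
\int\zeta^2e^{\bar\rho\zeta}\bar f\,d\nu<\infty.
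\end{equation}
In particular, (E) implies (L).

The next lemma lets us exchange the parameter chosen by the adversary for any other parameter, however distant.

\begin{lemma}\label{le:swap}
Assume {\rm(E)}. For $\psi\in\tau(k,c)$ put $\eta(z)=\log f_\psi(z)-n_{k+1}L(c')+n_kL(c)$. Then
\begin{equation}\label{eq:swap}
e^{-n_{k+1}D(c',\theta)}f_\psi(z)=e^{-n_kD(c,\theta)}e^{\eta(z)}f_\theta(z)\qquad\text{for all }\theta\in\Theta\text{ and }z\in E_Z,
\end{equation}
and $-\big(\rho_k+\frac1{2mn_k}\big)\zeta^2\le\eta\le\rho_k\zeta$.
\end{lemma}

\begin{proof}
Since $n_{k+1}c'=n_kc+\xi(z)$, we have
\begin{equation}\label{eq:tele}
n_{k+1}L(c')-n_kL(c)-n_{k+1}D(c',\theta)=\log f_\theta(z)-n_kD(c,\theta).
\end{equation}
This is \eqref{eq:swap}. Now maximize both sides over $\theta$. The left side becomes $n_{k+1}L(c')-n_kL(c)$. On the right, use (L) and the quadratic lower bound on $D$. We obtain
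\begin{equation}\label{eq:regret}
0\le n_{k+1}L(c')-n_kL(c)-\log f_{\hat\theta(c)}(z)\le\max_{s\ge0}\Big\{\zeta s-\frac{mn_k}2s^2\Big\}=\frac{\zeta^2}{2mn_k}.
\end{equation}
It remains to note that $|\log f_\psi-\log f_{\hat\theta(c)}|\le\rho_k\zeta$.
\end{proof}

In the risk-averse case we also need the sums $\Lambda_{i,j}$ to be nearly semiconcave.

\begin{lemma}\label{le:semi}
Assume {\rm(M)}, {\rm(E)} and $\gamma<0$. Let $\mu$ be a finitely supported probability measure on $\Theta$ with mean $\theta$, and let $\sigma^2=\int|\vartheta-\theta|^2\mu(d\vartheta)$. Then
\[
\int\Lambda_{i,j}\,d\mu\le\Lambda_{i,j}(\theta)+K\big((j-i)\sigma^2+\sigma\big),\qquad i<j.
\]
\end{lemma}

\begin{proof}
Put $\omega_k=\sup_x\int(h_k^\vartheta-h_k^\theta)(x)\,\mu(d\vartheta)$. Taking $x=x^\circ$ shows that $\omega_k\ge0$, and \eqref{eq:known} gives $\omega_k\le K\sigma$.

Fix $x$ and take $a=a_k^\theta(x)$. Let $\pi$ be the probability measure proportional to $e^{h^\theta_{k+1}(x')}f_\theta\,d\nu$, and put $\eta_\vartheta=(h_{k+1}^\vartheta-h_{k+1}^\theta)(x')+\log(f_\vartheta/f_\theta)$. Since $B_k^\vartheta$ is a minimum over actions,
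\[
\Lambda_k(\vartheta)+h_k^\vartheta(x)\le\Lambda_k(\theta)+h_k^\theta(x)+\log\int e^{\eta_\vartheta}d\pi .
\]
We have $|\eta_\vartheta|\le K\zeta|\vartheta-\theta|$ and $\max\{1,e^{\eta_\vartheta}\}\,d\pi/d\nu\le K\bar f$. The inequality $e^s-1\le s+s^2\max\{1,e^s\}$ therefore gives
\[
\log\int e^{\eta_\vartheta}d\pi\le\int\eta_\vartheta\,d\pi+K|\vartheta-\theta|^2.
\]
As $\log f_\vartheta$ is concave in $\vartheta$, we have $\int\eta_\vartheta\,\mu(d\vartheta)\le\omega_{k+1}$ for every $z$. Integrating with respect to $\mu$ and taking the supremum over $x$, we get
\[
\int\Lambda_k\,d\mu-\Lambda_k(\theta)+\omega_k\le\omega_{k+1}+K\sigma^2 .
\]
Sum over $k=i,\dots,j-1$.
\end{proof}

We now define the functions that approximate $w_t$. The first is
\[
G_t(x,c)=\sup_{\theta\in\Theta}\{v_t^\theta(x)-n_tD(c,\theta)\}.
\]
The supremum is attained, because $v_t^\theta$ is continuous in $\theta$ by \eqref{eq:known}.

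For a bounded function $F$ on $\Theta$, let $\cav F$ be its least concave majorant. Thus $\cav F(\theta)$ is the supremum of $\int F\,d\mu$ over finitely supported $\mu$ with mean $\theta$. By Carath\'eodory's theorem and compactness, $\cav$ preserves upper semicontinuity. Put
\[
\cE_kF=n_k\kappa+\cav(F-n_k\kappa),\qquad \cM_kF(c)=\sup_{\theta\in\Theta}\{F(\theta)-n_kD(c,\theta)\}.
\]
The map $\cE_k$ is monotone and commutes with adding constants. Also $\cE_kF\ge F$ and $\cE_k0=0$. Since $D(c,\cdot)-\kappa$ is affine,
\begin{equation}\label{eq:env}
\cE_kF-n_kD(c,\cdot)=\cav\big(F-n_kD(c,\cdot)\big),\qquad\text{and hence}\qquad\cM_k\cE_kF=\cM_kF .
\end{equation}
Define upper semicontinuous functions $F_k$ on $\Theta$ by the deterministic recursion
\begin{equation}\label{eq:F}
F_T\equiv g_T(x^\circ),\qquad F_k=\cE_k(F_{k+1}+\Lambda_k).
\end{equation}
If $T=\infty$, start the recursion from $0$ at a time $s$ and let $s\to\infty$. The limit is uniform because $\sum_k\|\Lambda_k\|<\infty$. Without the maps $\cE_k$, the recursion would return $v_k^\theta(x^\circ)$.

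Finally, for $t<T$ define the effective horizon and the summed radius by
\[
N=\begin{cases}T-t,&\beta=1,\\[2pt]
\min\Big\{T-t,\ \Big\lceil\frac1{1-\beta}\log\frac e{1-\beta}\Big\rceil\Big\},&\beta<1,\end{cases}
\qquad\qquad\varrho=\sum_{k=t}^{t+N-1}\rho_k .
\]
A policy $\varphi$ is called $\epsilon$-optimal at $(t,y)$ if $J_t(\varphi,y)\ge J_t^*(y)-\epsilon$. The main result can now be stated.

\begin{theorem}\label{th:main}
Assume {\rm(M)} and {\rm(E)}. There is a constant $K$, independent of $\beta$, $T$ and $n_0$, such that for all $t<T$ and $y=(x,c)$ the function $w_t=\gamma J_t^*$ has the following properties.
\begin{enumerate}[(i)]
\item If $\gamma>0$, then
\[
|w_t(y)-G_t(y)|\le K(1+\log N+\varrho).
\]
If $\theta^\sharp$ attains the supremum in $G_t(y)$, the policy $\varphi_k=a_k^{\theta^\sharp}(X_k)$ is $K(1+\log N+\varrho)$-optimal at $(t,y)$.
\item If $\gamma<0$, then
\[
|w_t(y)-\cM_tF_t(c)|\le K(\sqrt N+\varrho).
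\]
If $\theta_k(c)$ maximizes $F_k(\theta)-n_kD(c,\theta)-\sqrt N|\theta|^2$ over $\Theta$, the policy $\varphi_k=a_k^{\theta_k(C_k)}(X_k)$ is $K(\sqrt N+\varrho)$-optimal at $(t,y)$.
\item If $\gamma<0$, $\beta=1$ and $r_k=r$ for $k<T$, then also $|w_t(y)-G_t(y)|\le K(\sqrt N+\varrho)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $s=t+N$. Either $s=T$ or $\beta^s\le1-\beta$. In both cases
\begin{equation}\label{eq:tail}
\sum_{k=s}^T\|g_k\|+\|w_s\|+\|v_s^\theta\|+\|F_s\|\le K .
\end{equation}
Note also that $\sum_{k=t}^{s-1}1/n_k\le1+\log N$.

\smallskip
\emph{Step 1: a lower bound for a fixed parameter.} Fix $\theta\in\Theta$. By Lemma~\ref{le:swap}, the left inequality in \eqref{eq:pert}, and $\osc v^\theta_{k+1}\le K$, we have
\begin{equation}\label{eq:low}
Q_k\big[v_{k+1}^\theta-n_{k+1}D(\cdot,\theta)\big](y,a,\psi)\ge Q_k[v^\theta_{k+1}](y,a,\theta)-n_kD(c,\theta)-K\Big(\rho_k+\frac1{n_k}\Big)
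\end{equation}
for all $y$, $a$ and $\psi\in\tau(k,c)$. The first term on the right equals $v_k^\theta(x)$ for $a=a_k^\theta(x)$. If $\gamma<0$, it is at least $v_k^\theta(x)$ for every $a$.

Let $\gamma>0$ and $\theta=\theta^\sharp$. By Remark~\ref{rem:comp}(ii), \eqref{eq:tail} and $D\ge0$, the policy in (i) satisfies
\[
w_t(y)\ge\gamma J_t(\varphi,y)\ge G_t(y)-K(1+\log N+\varrho).
\]

\smallskip
\emph{Step 2: the upper bound for $\gamma>0$.} Cover $\Theta$ by at most $KN^d$ non-empty compact sets $\Theta_l\subset\Theta$ of diameter at most $1/N$, and pick $\theta_l\in\Theta_l$. Put
\[
D_l(c)=\min_{\theta\in\Theta_l}D(c,\theta),\qquad u_k(x,c)=\log\sum_l\exp\{v_k^{\theta_l}(x)-n_kD_l(c)\}.
\]
Let $\psi\in\tau(k,c)$. For each $z$, apply \eqref{eq:swap} at a point where $D_l(c')$ is attained. This gives
\[
e^{-n_{k+1}D_l(c')}f_\psi\le e^{-n_kD_l(c)}e^{\eta_l}f_{\theta_l},\qquad
\eta_l:=\rho_k\zeta+\max_{\theta\in\Theta_l}\log(f_\theta/f_{\theta_l}).
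\]
Here $\eta_l\le(\rho_k+1/N)\zeta$ and $e^{\eta_l}f_{\theta_l}\le e^{\bar\rho\zeta}\bar f$. Apply \eqref{eq:pert} and \eqref{eq:moment} to each term of the sum defining $e^{u_{k+1}}$. Since $B_k^{\theta_l}$ is a maximum over actions, we obtain
\[
Q_k[u_{k+1}](y,a,\psi)\le u_k(y)+K(\rho_k+1/N)\qquad\text{for every }a.
\]
As $\min_lD_l=0$, \eqref{eq:tail} gives $w_s\le u_s+K$. Backward induction yields $w_t\le u_t+K(1+\varrho)$.

Write $v_t^\theta=h_t^\theta+\Lambda_{t,s}(\theta)+v_s^\theta(x^\circ)$. The middle term is $KN$-Lipschitz in $\theta$, and the other two are bounded by $K$. Thus $v_t^{\theta_l}\le v_t^\theta+K$ for $\theta\in\Theta_l$, and $u_t\le G_t+K+d\log N$. Together with Step~1 this proves (i).

\smallskip
\emph{Step 3: the upper bound for $\gamma<0$.} Put $\Phi_k(c,\theta)=F_k(\theta)-n_kD(c,\theta)-\sqrt N|\theta|^2$. The function $F_k-n_kD(c,\cdot)$ is upper semicontinuous, and it is concave by \eqref{eq:env}. So $\theta_k(c)$ is unique, is continuous in $c$, and satisfies
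\begin{equation}\label{eq:strong}
\Phi_k(c,\vartheta)\le\Phi_k(c,\theta_k(c))-\sqrt N\,|\vartheta-\theta_k(c)|^2,\qquad\vartheta\in\Theta .
\end{equation}
In this step let
\[
u_k(x,c)=\Phi_k(c,\theta_k(c))+h_k^{\theta_k(c)}(x).
\]
Fix $y$ and $\psi\in\tau(k,c)$. Write $\theta=\theta_k(c)$, $a=a_k^\theta(x)$ and $\theta'=\theta_{k+1}(c')$; only $\theta'$ depends on $z$. Use in turn \eqref{eq:swap} at $\theta'$, the inequality $F_{k+1}\le F_k-\Lambda_k$, and \eqref{eq:strong}. This gives
\begin{align*}
e^{u_{k+1}(x',c')}f_\psi&\le\exp\big\{\Phi_k(c,\theta')-\Lambda_k(\theta')+h^{\theta'}_{k+1}(x')+\rho_k\zeta\big\}f_{\theta'}\\
&\le\exp\big\{\Phi_k(c,\theta)-\Lambda_k(\theta)+h^{\theta}_{k+1}(x')+\tilde\eta\big\}f_{\theta},
\end{align*}
where
\[
\tilde\eta=\rho_k\zeta-\sqrt N|\theta'-\theta|^2+\Lambda_k(\theta)-\Lambda_k(\theta')+(h_{k+1}^{\theta'}-h_{k+1}^\theta)(x')+\log(f_{\theta'}/f_\theta).
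\]
By \eqref{eq:known} and (L), we have $e^{\tilde\eta}f_\theta\le Ke^{\bar\rho\zeta}\bar f$ and
\[
\tilde\eta\le\rho_k\zeta+K\zeta|\theta'-\theta|-\sqrt N|\theta'-\theta|^2\le K(\rho_k+N^{-1/2})\zeta^2.
\]
Moreover $Q_k[h^\theta_{k+1}](y,a,\theta)=\Lambda_k(\theta)+h_k^\theta(x)$. Hence \eqref{eq:pert} and \eqref{eq:moment} give
\[
Q_k[u_{k+1}](y,a,\psi)\le u_k(y)+K(\rho_k+N^{-1/2}).
\]
Evaluating $\Phi_s(c,\cdot)$ at $\hat\theta(c)$ shows that $u_s\ge-K\sqrt N$. Also $u_t\le\cM_tF_t+K$. By Remark~\ref{rem:comp}(ii) and \eqref{eq:tail}, the policy in (ii) satisfies
\[
w_t(y)\le\gamma J_t(\varphi,y)\le\cM_tF_t(c)+K(\sqrt N+\varrho).
\]

\smallskip
\emph{Step 4: the lower bound for $\gamma<0$.} Each change of the parameter in Step~1 costs a constant. We therefore first take envelopes only at the ends of blocks. Let $b=\lceil\sqrt N\rceil$, and divide $[t,s]$ at integer times into at most $b$ blocks of length at most $b$. Put $\tilde F_s=0$, and $\tilde F_i=\cE_i(\tilde F_j+\Lambda_{i,j})$ for each block $[i,j]$.

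Suppose that $w_j\ge\cM_j\tilde F_j-\alpha$ for a constant $\alpha$. Then, for each $\theta$,
\[
w_j\ge v_j^\theta-n_jD(\cdot,\theta)+\big[\tilde F_j(\theta)-v_j^\theta(x^\circ)-\alpha-K\big].
\]
The bracket does not depend on the state. Apply \eqref{eq:low} for $k=j-1,\dots,i$, and use $v_i^\theta\ge v_i^\theta(x^\circ)-K$. Then take the supremum over $\theta$ and use \eqref{eq:env}. The result is
\[
w_i\ge\cM_i\tilde F_i-\alpha-K-K\sum_{k=i}^{j-1}\Big(\rho_k+\frac1{n_k}\Big).
\]
Starting from $w_s\ge-K=\cM_s\tilde F_s-K$, we obtain
\begin{equation}\label{eq:coarse}
w_t\ge\cM_t\tilde F_t-K(\sqrt N+\varrho).
\end{equation}

It remains to show that the envelopes inside the blocks add little, namely that $F_t\le\tilde F_t+K\sqrt N$. Let $0<j-k\le b$, and let $\mu,\theta,\sigma$ be as in Lemma~\ref{le:semi}. That lemma, the boundedness of $\nabla^2\kappa$ on $\Theta$, and $\sigma\le b\sigma^2+1/b$ give a constant $K_1$ such that
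\[
\int\big(\Lambda_{k,j}+(j-k)\kappa\big)\,d\mu\le\Lambda_{k,j}(\theta)+(j-k)\kappa(\theta)+K_1b\sigma^2+K_1/b .
\]
Put $P(\theta)=K_1b|\theta|^2$, so that $\int P\,d\mu=P(\theta)+K_1b\sigma^2$. The function $\Gamma=\Lambda_{k,j}+(j-k)\kappa-P$ then satisfies $\cav\Gamma\le\Gamma+K_1/b$. If $j$ is the end of a block, $\tilde F_j-n_j\kappa$ is concave. Since $\tilde F_j+\Lambda_{k,j}-P-n_k\kappa=(\tilde F_j-n_j\kappa)+\Gamma$, it follows that
\begin{equation}\label{eq:inside}
\cE_k(\tilde F_j+\Lambda_{k,j}-P)\le\tilde F_j+\Lambda_{k,j}-P+K_1/b .
\end{equation}
Suppose that $F_j\le\tilde F_j-P+\alpha$ at the end of a block $[i,j]$. By \eqref{eq:F}, \eqref{eq:inside} and backward induction,
\[
F_k\le\tilde F_j+\Lambda_{k,j}-P+\alpha+(j-k)K_1/b,\qquad i\le k\le j.
\]
In particular $F_i\le\tilde F_i-P+\alpha+K_1$. At $j=s$ we can take $\alpha=\|F_s\|+\|P\|\le Kb$. There are at most $b$ blocks and $P\ge0$, so $F_t\le\tilde F_t+Kb$. With \eqref{eq:coarse} and Step~3 this proves (ii).

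\smallskip
\emph{Step 5: the stationary case.} By Lemma~\ref{le:known}, replacing $F_T$ by $0$ and every $\Lambda_k$ by $\Lambda$ in \eqref{eq:F} changes $F_t$ by at most $K$. Make this replacement. Put $H=\Lambda+\kappa$ and $\Gamma_j=F_{T-j}-n_{T-j}\kappa$. Then $\Gamma_0=-n_T\kappa$ is concave and $\Gamma_{j+1}=\cav(\Gamma_j+H)$.

We claim that $\Gamma_j=\cav(\Gamma_0+jH)$. This is the semigroup property of Hopf's formula \cite{LR86}, and the proof is short. Assume the claim for $j$, and let $\chi=\cav(\Gamma_0+(j+1)H)$. The concave function $(j\chi+\Gamma_0)/(j+1)$ dominates $\Gamma_0+jH$, so it dominates $\Gamma_j$. Hence
\[
\Gamma_0+(j+1)H\le\Gamma_j+H\le\frac{j\chi+\Gamma_0+(j+1)H}{j+1}\le\chi ,
\]
and $\Gamma_{j+1}=\chi$.

For $j=T-t$ the claim reads $F_t=\cE_t((T-t)\Lambda)$. By \eqref{eq:env} and Lemma~\ref{le:known}, $|\cM_tF_t-G_t|\le K$. Thus (iii) follows from (ii).
\end{proof}

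\begin{remark}
If $\rho_k=O(n_k^{-1/2})$, then $\varrho=O(\sqrt N)$, and (i) and (iii) give \eqref{eq:intro}. The value $w_0$ is typically of order $\min\{T,(1-\beta)^{-1}\}$. The theorem is therefore informative when $T$ is large or infinite and $\beta$ is close or equal to one. The choice $\rho_k=0$ is adaptive control without robustness. In that case we do not know whether the term $\sqrt N$ in (ii) and (iii) can be reduced.
\end{remark}

\section{The long-run average adaptive robust problem}\label{sec:erg}

In this section $\beta=1$, $r_t=r$, and strategies are defined for all $t\ge0$. Fix $y_0=(x_0,c_0)$ and put
\[
J^T(\varphi,\psi)=\frac1\gamma\log\bE_{0,y_0}^{\varphi,\psi}\exp\Big\{\gamma\sum_{t<T}r(X_t,\varphi_t)\Big\}.
\]
Assume (M) and (L). By Lemma~\ref{le:known}, $\lambda(\theta)=\Lambda(\theta)/\gamma$ is the optimal long-run value when $\theta$ is known. Let $a^\theta(x)$ be the first optimal action in \eqref{eq:poisson}. We replace (E) by the following condition on the estimator.
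\begin{itemize}
\item[(R)] There are Borel maps $\hat\theta_t:E_C\to\Theta$ and non-negative numbers $\epsilon_t\to0$ and $b_T=o(T)$ with the following properties. Write $\hat\theta_t=\hat\theta_t(C_t)$. Along every path from $c_0$, the region $\tau(t,C_t)$ lies within distance $\epsilon_t$ of $\hat\theta_t$, and
\[
|\hat\theta_{t+1}-\hat\theta_t|\le\epsilon_t\zeta(Z_{t+1}),\qquad
\max_{\theta\in\Theta}\sum_{t<T}\log\frac{f_\theta(Z_{t+1})}{f_{\hat\theta_t}(Z_{t+1})}\le b_T+\sum_{t<T}\epsilon_t\zeta^2(Z_{t+1}).
\]
\end{itemize}

\begin{remark}
(i) Condition (E) with $\rho_t\to0$ implies (R), with $\epsilon_t=\rho_t+2/(mn_t)$ and $b_T=n_0\max_\theta D(c_0,\theta)$. Indeed, $\hat\theta_{t+1}$ maximizes the right side of \eqref{eq:tele}, so $\frac m2n_t|\hat\theta_{t+1}-\hat\theta_t|^2\le\zeta|\hat\theta_{t+1}-\hat\theta_t|$. The regret bound follows by summing \eqref{eq:tele} over time and using \eqref{eq:regret}.

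(ii) Suppose that $\Theta$ is convex, and that $\log f_\theta$ is concave and differentiable in $\theta$ with gradient bounded by $\zeta$. Let $C_t$ be given by projected gradient ascent on the log-likelihood, with steps $s_t\downarrow0$ such that $ts_t\to\infty$. Zinkevich's estimate \cite{Z03} bounds the regret by $(\operatorname{diam}\Theta)^2/(2s_{T-1})+\frac12\sum_{t<T}s_t\zeta^2(Z_{t+1})$. So (R) holds for regions whose radius about $C_t$ tends to zero uniformly. This includes families that are not exponential.
\end{remark}

\begin{theorem}\label{th:erg}
Assume {\rm(M)}, {\rm(L)} and {\rm(R)}, and let $\theta^\sharp$ maximize $\Lambda$ over $\Theta$. Define
\[
\lambda^*=\max_{\theta\in\Theta}\lambda(\theta),\quad\varphi_t^\sharp=a^{\theta^\sharp}(X_t)\quad\text{if }\gamma>0;\qquad
\lambda^*=\min_{\theta\in\Theta}\lambda(\theta),\quad\varphi_t^\sharp=a^{\hat\theta_t}(X_t)\quad\text{if }\gamma<0.
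\]
Then, for all $T$, $\varphi$ and $\psi$,
\[
J^T(\varphi,\psi)-\Delta_T\le T\lambda^*\le J^T(\varphi^\sharp,\psi)+\Delta_T,\qquad\Delta_T=K\Big(1+b_T+\sum_{t<T}\epsilon_t\Big)=o(T),
\]
where $K$ depends only on $\gamma$, $\bar r$, $\delta$ and the family. Consequently
\[
\sup_\varphi\inf_\psi\liminf_{T\to\infty}\frac{J^T(\varphi,\psi)}T=\inf_\psi\sup_\varphi\limsup_{T\to\infty}\frac{J^T(\varphi,\psi)}T=\lambda^*,
\]
and the Markov policy $\varphi^\sharp$ is optimal.
\end{theorem}

\begin{proof}
For both signs of $\gamma$ we have $\Lambda(\theta^\sharp)=\gamma\lambda^*$. We drop the time index from $Q_t$.

First, let $\varphi$ be arbitrary if $\gamma<0$, and let $\varphi=\varphi^\sharp$ if $\gamma>0$. By \eqref{eq:poisson},
\[
Q[h^{\theta^\sharp}](Y_t,\varphi_t,\theta^\sharp)\ge\gamma\lambda^*+h^{\theta^\sharp}(X_t).
\]
By (L) and (R), the density of $(Z_1,\dots,Z_T)$ under any $\psi$ satisfies
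\[
\prod_{t<T}f_{\psi_t}(z_{t+1})\ge e^{-b_T}\prod_{t<T}e^{-2\epsilon_t\zeta^2(z_{t+1})}f_{\theta^\sharp}(z_{t+1}).
\]
Insert the factor $\exp h^{\theta^\sharp}(X_T)$ into the expectation; this changes its logarithm by at most $K$. Integrate out $z_T,\dots,z_1$ in turn, using the left inequality in \eqref{eq:pert} with $\eta=-2\epsilon_t\zeta^2$. We obtain
\begin{equation}\label{eq:erglow}
\gamma J^T(\varphi,\psi)\ge T\gamma\lambda^*-b_T-K\Big(1+\sum_{t<T}\epsilon_t\Big).
\end{equation}

Second, let $\varphi$ be arbitrary if $\gamma>0$, and let $\varphi=\varphi^\sharp$ if $\gamma<0$. Condition on the past at time $t$, and write $\theta=\hat\theta_t$ and $\theta'=\hat\theta_{t+1}$. By \eqref{eq:poisson},
\[
Q[h^\theta](Y_t,\varphi_t,\theta)\le\Lambda(\theta)+h^\theta(X_t)\le\gamma\lambda^*+h^\theta(X_t).
\]
The function $\eta=(h^{\theta'}-h^\theta)(x')+\log(f_{\psi_t}/f_\theta)$ satisfies $\eta\le K\epsilon_t\zeta$ and $e^\eta f_\theta\le K\bar f$. The right inequality in \eqref{eq:pert} gives
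\[
\gamma r(X_t,\varphi_t)+\log\int e^{h^{\theta'}(x')}f_{\psi_t}\,d\nu\le\gamma\lambda^*+h^{\hat\theta_t}(X_t)+K\epsilon_t .
\]
Successive conditioning yields
\begin{equation}\label{eq:ergup}
\gamma J^T(\varphi,\psi)\le T\gamma\lambda^*+K\Big(1+\sum_{t<T}\epsilon_t\Big).
\end{equation}
Dividing \eqref{eq:erglow} and \eqref{eq:ergup} by $\gamma$ proves the theorem for either sign.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A saturated linear system with unknown covariance}

We modify the example of \cite[Section~4]{BCC21}. Let $Z_t$ be centered Gaussian in $\bR^2$, with unknown covariance $\Sigma$ satisfying $\underline\sigma I\le\Sigma\le\overline\sigma I$ for some $\underline\sigma>0$. Let $X_{t+1}$ be the projection of $M_1X_t+M_2\varphi_t+Z_{t+1}$ onto a fixed square, where $M_1,M_2$ are matrices and $A\subset\bR^2$ is finite. The rewards may be any uniformly bounded Borel functions, such as truncated quadratics.

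The law of the next state has a density on the square, a density on each side, and an atom at each corner. By compactness, all of these are bounded above and away from zero, so (M) holds.

The natural parameter is $\Sigma^{-1}$, with $\xi(z)=-zz^\top/2$. It ranges over a compact convex set of positive definite matrices, so (E1) holds for some $\bar\rho>0$. The likelihood ratio regions $\tau(t,c)=\{\theta\in\Theta:n_tD(c,\theta)\le\chi\}$, with a fixed $\chi>0$, satisfy (E2) with $\rho_t=(2\chi/(mn_t))^{1/2}$ once $n_0$ is large enough. Theorem~\ref{th:main} then applies, and so does Theorem~\ref{th:erg} for stationary undiscounted rewards.

Without the projection, (M) generally fails. That system is covered here only by Proposition~\ref{pr:dpp}.

\subsection{The order of the error}

In the remaining examples $\beta=1$, $n_0=1$ and $c_0=0$. A \emph{sign with parameter $\theta$} takes the values $z=\pm1$ with probabilities $e^{\theta z}/(2\cosh\theta)$, and $\nu$ is the uniform distribution. Conditions (M) and (E1) are immediate in each case. Constants may now depend on the example, but not on $T$.

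Let $Z_t$ be a sign and $\Theta=[0,1]$. Take a single action, $X_{t+1}=Z_{t+1}$, $r_t=x$ and $\gamma=1$. Let $\tau(t,c)=\{\theta\in\Theta:|\theta-\hat\theta(c)|\le\rho_t\}$ with $\rho_t\le1$. The function $\Lambda(\theta)=\log\cosh(\theta+1)-\log\cosh\theta$ has derivative at least some $\alpha>0$ on $\Theta$.

The adversary can always choose $\psi_t\le1-\rho_t$. Hence $w_0\le x_0+T\Lambda(1)-\alpha\varrho$, whereas $G_0\ge x_0+T\Lambda(1)-D(0,1)$. So the term $\varrho$ in Theorem~\ref{th:main}(i) cannot be improved. For $\rho_t=n_t^{-1/2}$ the error in \eqref{eq:intro} has exact order $\sqrt T$.

\subsection{The envelopes cannot be omitted}

Let $Z_t=(Z^{(1)}_t,Z^{(2)}_t)$ be two independent signs with a common parameter $\theta\in[-1,1]$, so that $\kappa(\theta)=2\log\cosh\theta$. Take $\gamma=-1$, $\rho_t=0$, $A=\{\pm1\}$ and $S(x,a,z)=(az^{(1)},z^{(1)}z^{(2)})$. Let $T=(1+\ell)j$ for positive integers $\ell$ and $j$. The rewards are $r_0=0$, $r_k=2x^{(1)}$ for $1\le k\le j$, and $r_k=-x^{(2)}$ for $j<k\le T$.

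Since $S$ does not depend on $x$, we have $v_j^\theta=g_j+\ell j\Lambda^{II}(\theta)$ and $v_0^\theta=j\Lambda^{I}(\theta)+\ell j\Lambda^{II}(\theta)$, where
\[
\Lambda^{I}(\theta)=\log\frac{\cosh(2-|\theta|)}{\cosh\theta},\qquad\Lambda^{II}(\theta)=\log(\cosh1+\sinh1\,\tanh^2\theta).
\]
Both functions are even and Lipschitz. Also $\Lambda^{II}(1)-\Lambda^{II}(\theta)$ is at least a positive multiple of $1-|\theta|$. Fix $\ell$ so large that $\Lambda^I+\ell\Lambda^{II}$ is maximal at $\pm1$. As $\Lambda^I(1)=0$, we get $G_0\le\ell j\Lambda^{II}(1)$.

On the other hand, $F_j$ dominates the image under $\cE_j$ of $\theta\mapsto v_j^\theta(x^\circ)$. Writing $0$ as the mean of $\pm1$ gives $F_j(0)\ge g_j(x^\circ)+\ell j\Lambda^{II}(1)-n_j\kappa(1)$. Therefore
\[
\cM_0F_0(0)\ge F_j(0)+\Lambda_{0,j}(0)\ge\ell j\Lambda^{II}(1)+j\log\frac{\cosh2}{\cosh^21}-\kappa(1).
\]
Since $\cosh2>\cosh^21$, Theorem~\ref{th:main}(ii) shows that $w_0-G_0$ is at least a positive multiple of $T$ for large $j$. Thus \eqref{eq:intro} can fail for $\gamma<0$ when the rewards depend on time.

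\subsection{An optimal policy that acts against the data}

Let $Z_t$ be a sign and $\Theta=[-1,2]$. Take $A=\{\pm1\}$, $X_{t+1}=\varphi_tZ_{t+1}$, $r_t=x$ and $\gamma=1$. The controller bets on the next sign, and the best bet for a known $\theta$ is the sign of $\theta$. The regions are arbitrary, subject to (E2) with $\rho_t=\bar\rho\,n_t^{-1/2}$. The sum $n_tC_t=Z_1+\dots+Z_t$ takes values in $I_t=\{-t,-t+2,\dots,t\}$.

The next result concerns the exact maximizers in \eqref{eq:bellman}.

\begin{proposition}
In this example there is $\alpha\in(0,1)$ such that the following holds as $T\to\infty$. Among the pairs $(t,s)$ with $t<\alpha T$ and $s\in I_t$, whose number is of order $T^2$, the bet $-1$ is optimal at $c=s/n_t$ for only $O(T^{3/2})$ pairs. If the true parameter is drawn uniformly from $[-1,-1/2]$, the expected number of times $t<\alpha T$ at which $\varphi^*$ makes the correct bet $-1$ is $O(T^{3/4})$.
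\end{proposition}

\begin{proof}
Let $H(p)=\log\cosh(1+|p|)$, a convex function. Here $\Lambda=H-\kappa$ and $v_t^\theta(x)=x+(T-t)\Lambda(\theta)$. The function
\[
\Psi_t(s)=w_t(x,s/n_t)-x+n_tL(s/n_t)
\]
does not depend on $x$. By Theorem~\ref{th:main}(i), it is within $K\sqrt T$ of $\max_\theta\{\theta s-n_t\kappa(\theta)+(T-t)\Lambda(\theta)\}$.

The function $\Lambda$ is even, with slope bounded away from zero on $(0,2]$. So $\Lambda(2)-\Lambda(\theta)$ is at least a positive multiple of $2-\theta$ on $\Theta$. The function $\theta s-n_t\kappa(\theta)$ is $2n_t$-Lipschitz. Hence, for small $\alpha$ and large $T$, the maximum is attained at $\theta=2$ whenever $t\le\alpha T+1$. For such $t$,
\[
\Psi_t(s)=2s-n_t\kappa(2)+(T-t)\Lambda(2)+E_t(s),\qquad|E_t(s)|\le K\sqrt T .
\]

Let $p=p_t(s)=\frac12(\Psi_{t+1}(s+1)-\Psi_{t+1}(s-1))$. Since $\zeta$ is bounded, the function $\eta$ in Lemma~\ref{le:swap} is $O(n_t^{-1/2})$. Therefore, uniformly in $\psi\in\tau(t,c)$,
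\begin{equation}\label{eq:bet}
Q_t[w_{t+1}](y,a,\psi)=x-n_tL(c)+\frac{\Psi_{t+1}(s+1)+\Psi_{t+1}(s-1)}2+\log\cosh(a+p)+O(n_t^{-1/2}).
\end{equation}
Put $\Delta(p)=H(p)-H(2)-H'(2)(p-2)\ge0$ and $\pi=(1+H'(2))/2\in(0,1)$. Note that $p-2=\frac12(E_{t+1}(s+1)-E_{t+1}(s-1))$. Optimizing in \eqref{eq:bet} gives
\[
E_t(s)=\pi E_{t+1}(s+1)+(1-\pi)E_{t+1}(s-1)+\Delta(p_t(s))+O(n_t^{-1/2}).
\]
Summed over $s\in I_t$, the first two terms on the right equal $\sum_{s\in I_{t+1}}E_{t+1}(s)+O(\sqrt T)$. Summing also over $t<\alpha T$, the sums of $E$ telescope, and
\[
\sum_{t<\alpha T}\sum_{s\in I_t}\Delta(p_t(s))=O(T^{3/2}).
\]
If $p\ge1$, then $\log\cosh(p+1)-\log\cosh(p-1)\ge\log\cosh2$. By \eqref{eq:bet}, once $t$ exceeds a constant, the bet $-1$ can therefore be optimal only if $p<1$. In that case $\Delta(p)\ge\Delta(1)>0$. This proves the first claim.

If $\bP(Z_1=1)$ is drawn uniformly from $[0,1]$, then $n_tC_t$ is uniform on $I_t$. Under the stated law of the true parameter, $\bP(Z_1=1)$ has a bounded density. So each $s\in I_t$ has probability at most $K/(t+1)$. The times $t\le T^{3/4}$ contribute at most $T^{3/4}+1$ to the expected count, and the later times contribute at most $KT^{3/2}/T^{3/4}$.
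\end{proof}

\end{document}
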